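# The Chvátal Rank of Gadget Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Vu introduced the *odd gadget cycle* inequalities. They exhibited two of them, for the clique partitioning problem, whose Chvátal rank in the standard formulation exceeds one. We study the rank of such inequalities when the formulation may be *any* system of $N$ valid inequalities in the original variables. For their clique partitioning gadgets on $n$ nodes, the standard formulation gives rank at most two, whereas rank one requires $N=\Omega(2^n/\sqrt n)$. Gadgets that relate properties of several variables reach further. For clique partitioning, and for stable sets in certain bounded-degree graphs, we construct gadgets with four-variable properties for which the best formulation gives rank $\Theta(\log(n/\log N))$. This holds for $n^2\le N\le 2^{\varepsilon n}$, where $\varepsilon>0$ is a constant. With unrestricted properties, the rank can be $\Omega(n)$ throughout this range.

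**Keywords:** cutting planes; gadgets; Chvátal rank; clique partitioning problem; stable set problem

## 1 Introduction

Exact algorithms for combinatorial optimisation problems depend on families of cutting planes that can be separated efficiently. Many such families consist of *Chvátal–Gomory cuts*, as in the odd cycle scheme of Caprara and Fischetti [5]. Letchford and Vu [16] extended that scheme with *gadgets*, which are valid inequalities whose tight solutions obey a known logical condition. Gluing gadgets around a cycle gives the *odd gadget cycle* (OGC) inequalities. To show that these go beyond Chvátal–Gomory cuts, they found two OGC inequalities for the *clique partitioning problem* (CPP) with Chvátal rank greater than one.

Rank, however, depends on the formulation. The two examples involve five and seven nodes, so polynomially many extra constraints reduce their rank to zero. This leaves open whether one round of Chvátal–Gomory cuts, applied to a better formulation, could replace gadgets altogether. It also leaves open how large the rank can be.

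This paper answers both questions. Given a collection of gadgets, let $r(N)$ be the least $r$ such that, for some system of at most $N$ valid inequalities in the original variables, every OGC inequality has rank at most $r$. For large $n$ and a constant $\varepsilon>0$, we obtain the following results for the CPP on $n$ nodes.

| Gadgets | Variables per property | Range of $N$ | $r(N)$ |
|---|---|---|---|
| those of [16] | one | $n^3\le N\le\varepsilon2^n/\sqrt n$ | $2$ |
| Theorem 3(i) | four | $n^2\le N\le2^{\varepsilon n}$ | $\Theta(\log(n/\log N))$ |
| Theorem 3(ii) | unrestricted | $N\le2^{\varepsilon n}$ | $\Omega(n)$ |

The first row shows that the gadget approach is exponentially more compact than the Caprara–Fischetti approach, whichever valid inequalities the latter starts from. The other two rows also hold for the *stable set problem* (SSP) on suitable $n$-node graphs of bounded degree. In every row, the OGC inequalities can be separated in polynomial time. For general 0-1 problems, we also find how the rank depends on the number $k\ge2$ of variables per property, up to a factor of $k/(k-1)$ in the leading term.

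Section 2 surveys earlier work, and Section 3 contains the upper bounds. Section 4 treats the CPP gadgets of [16], and Section 5 treats properties of several variables. Section 6 lists some open problems.

We write $S\subseteq\{0,1\}^d$ for the set of feasible solutions and $P$ for its convex hull. A *relaxation of size* $N\ge1$ is a subset of $[0,1]^d$ defined by $N$ rational inequalities that are valid for $P$. The bounds on the variables are not counted. A *root* of a valid inequality is a point of $S$ at which it is tight. Logarithms are to base two.

## 2 Literature Review

Subsections 2.1 and 2.2 concern rank and gadgets, respectively. Subsection 2.3 collects the facts that we need about graph problems.

### 2.1 Chvátal rank

The *closure* $Q'$ of a rational polytope $Q$ is the set of points satisfying $c^Tx\le\lfloor\max_{y\in Q}c^Ty\rfloor$ for all integral $c$ [6]. We set $Q^{(0)}=Q$ and $Q^{(r+1)}=(Q^{(r)})'$. The *rank* of an inequality is the least $r$ for which it is valid for $Q^{(r)}$, and is infinite if there is none. The closure is a rational polytope, and $F'=F\cap Q'$ for every face $F$ of $Q$ [8, Chapter 5]. The definition also gives
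$$x\in Q'\iff\text{for each integral $c$, some $y\in Q$ has } c^Ty\ge\lceil c^Tx\rceil.\tag{1}$$

Lower bounds for particular relaxations can be found in [4, 7, 12, 18], and the *worst* relaxation of a given polytope is studied in [1, 9]. Our concern is the *best* relaxation of a given size.

We draw on two established techniques. One is to apply (1) inductively to a family of fractional points [7]. Buresh-Oppenheim *et al.* [4] did this for the parity formulas of Tseitin [19], on which our Section 5 is also based. The other is the *hiding set* argument of Jeroslow [14] and of Kaibel and Weltge [15]: if the midpoint of two points lies in $P$, then no valid inequality cuts off both. Those authors use it for integer points, whereas we use it for fractional ones.

### 2.2 Gadgets

We write inequalities as $g(x)\ge0$, where $g$ is affine. A *property* is a Boolean function of $x$. An *XOR gadget* for two properties is a valid inequality with integral coefficients and at least one root, such that every root has exactly one of the two properties. An *EQ gadget* is defined likewise, except that every root has both or neither.

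A collection of gadgets gives a multigraph $G^+$. It has a node for each property, and an edge for each gadget and each pair of properties that the gadget is known to relate. A cycle is *odd* if it has an odd number of XOR edges. If $g_1,\dots,g_t$ are the gadgets on an odd cycle, then no point of $S$ is a root of them all. Hence the OGC inequality
$$\Gamma(x):=g_1(x)+\dots+g_t(x)\ge1$$
is valid.

We say that the collection has *arity* $k$ if each property depends on at most $k$ variables. Letchford and Vu allow arbitrary properties in their general framework [16, Definition 2 and Lemma 1]. They state the OGC inequalities for the properties "$x_i=1$", and separate them by finding a minimum-weight odd cycle in $G^+$. That algorithm works unchanged for any arity.

### 2.3 The SSP, the CPP and matchings

For the SSP, $S$ consists of the incidence vectors of the stable sets of a graph. For the CPP, the solutions are the partitions of $n$ nodes into *clusters*, and $x_{ij}=1$ means that $i$ and $j$ share a cluster. The standard relaxation is given by the *transitivity* inequalities $x_{hi}+x_{ij}-x_{hj}\le1$. The CPP gadgets in [16] are
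$$g(h,i,j):=1-x_{hi}-x_{ij}+2x_{hj}\ge0\qquad\text{and}\qquad 1-x_{ij}\ge0.\tag{2}$$
The first is an XOR gadget for $x_{hi}$ and $x_{ij}$. The second is an EQ gadget for $x_{hi}$ and $x_{hj}$, for every other node $h$.

Grötschel and Wakabayashi [11] showed that the CPP polytope is full-dimensional. They also showed that, for a cycle of odd length $m\ge5$, the *2-chorded odd cycle* (2-COC) inequality defines a facet. It has coefficient $1$ on the edges of the cycle, coefficient $-1$ on the pairs at distance two along it, and right-hand side $(m-1)/2$. These inequalities, and several generalisations of them, have rank one [5, 13, 17].

Edmonds [10] proved that the matching polytope consists of the non-negative vectors with total weight at most $1$ at each node, and at most $(|U|-1)/2$ inside each odd node set $U$.

Finally, there is a constant $\eta>0$ with the following property [3]. For every large even $t$, some cubic graph on $t$ nodes has at least $\eta|U|$ edges leaving each node set $U$ with $|U|\le t/2$.

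## 3 Upper Bounds

We first consider the gadgets used in [16], and then arbitrary arity.

### 3.1 Properties of one variable

**Proposition 1** *Suppose that all properties have the form "$x_i=1$". Then some relaxation with two inequalities per edge of $G^+$ gives every OGC inequality rank at most two. For the gadgets (2), the standard relaxation does so.*

**Proof.** For an XOR gadget $g$ on $x_i$ and $x_j$, impose $g\ge|x_i+x_j-1|$. For an EQ gadget, impose $g\ge|x_i-x_j|$. These are valid, because $g\ge1$ at every point of $S$ that is not a root.

Let $i$ be a node of an odd cycle. The triangle inequality, applied around the cycle, gives $\Gamma\ge|2x_i-1|$. Hence $2\Gamma\ge|2x_i-1|$, that is, $\Gamma+x_i\ge\frac12$ and $\Gamma-x_i\ge-\frac12$. Rounding gives $\Gamma+x_i\ge1$ and $\Gamma-x_i\ge0$. Thus $\Gamma\ge\frac12$ on the first closure, and $\Gamma\ge1$ on the second.

For the gadgets (2), each imposed inequality is a multiple of a transitivity or non-negativity inequality. □

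In particular, the two inequalities in [16, Proposition 8] have rank exactly two.

### 3.2 Properties of several variables

Let $\rho$ assign binary values to some of the variables, and put
$$d_\rho(x)=\sum_{\rho_i=0}x_i+\sum_{\rho_i=1}(1-x_i).$$
We say that $\rho$ *contradicts* a walk in $G^+$ if it fixes all variables of the two end properties, and gives these properties truth values that are inconsistent with the parity of the number of XOR edges in the walk. In that case,
$$d_\rho(x)+\sum_{g\text{ on the walk}}g(x)\ge1\tag{3}$$
is valid.

**Proposition 2** *Consider gadgets of arity $k$, and let $L\ge1$ be an integer. Let $Q$ be defined by the gadgets, together with (3) for every walk of at most $L$ edges and every contradicting assignment to the variables of its end properties. Then an OGC inequality whose cycle has $t$ edges has rank at most $k\lceil\log\lceil t/L\rceil\rceil+k+1$.*

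**Proof.** We use a standard branching argument (see [2]). Suppose that $F$ is a face of $Q$ and that $Q^{(r)}$ misses both $F\cap\{x_i=0\}$ and $F\cap\{x_i=1\}$. Then $0<x_i<1$ on $F\cap Q^{(r)}$, so the closure of this set, which is $F\cap Q^{(r+1)}$, is empty.

Now let $F=\{x\in Q:\Gamma(x)=0\}$, and let $F_\rho$ be the face of $F$ on which $d_\rho=0$. Cut the cycle into $m=\lceil t/L\rceil$ pieces of at most $L$ edges. We claim that, if $\rho$ contradicts a walk made of at most $2^j$ consecutive pieces, then $Q^{(kj)}$ misses $F_\rho$.

For a single piece, $F_\rho$ is empty by (3). Otherwise, split the walk into two walks of at most $2^{j-1}$ pieces each. Every extension of $\rho$ to the variables of the property at the split contradicts one of them. The claim follows by induction and at most $k$ levels of branching.

Every assignment to the variables of the first property contradicts the whole cycle. So $\Gamma>0$ on $Q^{(k\lceil\log m\rceil+k)}$, and one more round gives $\Gamma\ge1$. □

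## 4 Application to the CPP

We now show that the "two" in Proposition 1 cannot be lowered without exponentially many inequalities. Subsection 4.1 describes the OGC inequalities that we use, and Subsection 4.2 gives the bound.

### 4.1 A family of OGC inequalities

Let $m\ge7$ be odd, let $n\ge m+1$, and fix two nodes $p$ and $q$. Choose a set $W$ of $m-1$ other nodes, and name them $1,\dots,m-1$ in any fixed order. Define
$$\Gamma_W=g(q,1,2)+\sum_{j=2}^{m-2}g(j-1,j,j+1)+g(m-2,m-1,p)+(1-x_{pq})+g(m-1,q,1).$$
These gadgets form a cycle through the variables
$$x_{q1},\ x_{12},\ \dots,\ x_{m-2,m-1},\ x_{m-1,p},\ x_{m-1,q}.$$
It has $m$ XOR edges, so $\Gamma_W\ge1$ is an OGC inequality. If $p$ and $q$ are merged into one node $0$, the inequality becomes twice the 2-COC inequality of the cycle $C_W=(0,1,\dots,m-1)$.

Let $u^W$ have value $1$ on $\{p,q\}$, value $\frac12$ on every pair that becomes an edge of $C_W$ in the merger, and value $0$ elsewhere. Then $\Gamma_W(u^W)=0$.

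**Lemma 1** *If $W\ne W'$ both have $m-1$ nodes, then $\frac12(u^W+u^{W'})\in P$.*

**Proof.** A matching in the merged complete graph defines a partition, in which node $0$ is replaced by $p$ and $q$. This correspondence is affine. It therefore suffices to show that the matching polytope contains one quarter of the sum of the incidence vectors of $C_W$ and $C_{W'}$.

The degree constraints clearly hold. For an odd set $U$, we need the two cycles to have at most $2|U|-2$ edges inside $U$ in total. A cycle whose node set is not $U$ has at most $|U|-1$ such edges. If $U$ is the node set of one cycle, then that cycle has $m$. The other cycle then induces a forest on at most $m-1$ nodes, and so has at most $m-2$. □

**Lemma 2** *If $c$ is integral and $c^Tx=\gamma$ at every root of $\Gamma_W\ge1$, then $c^Tu^W-\gamma$ is an integer.*

**Proof.** In all partitions below, the nodes outside $W\cup\{p,q\}$ are singletons. For $i,j\in W$, put $\hat c_{0j}=c_{pj}+c_{qj}$ and $\hat c_{ij}=c_{ij}$.

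Every root of the 2-COC inequality gives a root of ours. Since the former defines a facet, $\hat c$ equals some integer $\mu$ on the edges of $C_W$, equals $-\mu$ on the pairs at distance two, and is zero elsewhere. Hence
$$\gamma=c_{pq}+\mu(m-1)/2,\qquad c^Tu^W=c_{pq}+\mu m/2.$$
It remains to show that $\mu$ is even.

The following partitions are roots, because only the EQ gadget has positive slack:
$$A:\ \{q,1\},\{2,3\},\dots,\{m-3,m-2\},\{m-1,p\},$$
$$B:\ \{p\},\{1,2\},\dots,\{m-4,m-3\},\{m-2,m-1,q\}.$$
If no pair between two clusters of a root appears in $\Gamma_W$, then uniting those clusters gives another root. So $c$ sums to zero over those pairs. We use this as follows.

- In $B$, unite $\{p\}$ with $\{j,j+1\}$, where $j$ is odd and $j\le m-4$. This gives $c_{pj}+c_{p,j+1}=0$.
- In $A$, unite $\{m-1,p\}$ with $\{j,j+1\}$, where $j$ is even and $2\le j\le m-5$. As $c_{m-1,j}=c_{m-1,j+1}=0$, we again get $c_{pj}+c_{p,j+1}=0$.
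- In $A$, unite $\{q,1\}$ with $\{m-3,m-2\}$. As $c_{1,m-3}=c_{1,m-2}=0$, we get $c_{q,m-3}+c_{q,m-2}=0$.

Since $\hat c_{0,m-3}=0$ and $\hat c_{01}=\mu$, it follows that
$$c_{q,m-2}=-c_{q,m-3}=c_{p,m-3}=-c_{p1}=c_{q1}-\mu.$$
Equating the values of $c$ at $A$ and $B$ gives
$$c_{q1}+c_{p,m-1}=\mu+c_{q,m-2}+c_{q,m-1}.$$
Therefore $c_{p,m-1}=c_{q,m-1}$. These two integers sum to $\mu$, so $\mu$ is even. □

### 4.2 The lower bound

**Theorem 1** *Let $m\ge7$ be odd and $n\ge m+1$. For every relaxation $Q$ of the CPP polytope with size less than $\binom{n-2}{m-1}$, some point of $Q'$ violates an OGC inequality derived from the gadgets (2).*

**Proof.** By Lemma 1, each inequality defining $Q$ cuts off at most one of the points $u^W$. So $Q$ contains some $u=u^W$. Suppose that $\Gamma_W\ge1$ has $K$ roots, and let $v$ be their average. Put
$$\delta=\frac1{K+1},\qquad x^*=(1-\delta)v+\delta u.$$
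Then $\Gamma_W(x^*)=1-\delta<1$.

To see that $x^*\in Q'$, take an integral $c$ and let $M=\max_{x\in P}c^Tx$. Note that $M$ is an integer, that $c^Tv\le M$, and that $\theta=c^Tu-M$ is a multiple of $\frac12$. There are three cases.

*Case 1:* $\theta\le0$. Then $c^Tx^*\le M$.

*Case 2:* $\theta=\frac12$. By Lemma 2, some root has value at most $M-1$. Hence $c^Tx^*\le M-(1-\delta)/K+\delta/2<M$.

*Case 3:* $\theta\ge1$. Then $c^Tx^*\le M+\theta/2\le M+\lfloor\theta\rfloor=\lfloor c^Tu\rfloor$.

In each case, $c^Tx^*\le\lfloor\max_{x\in Q}c^Tx\rfloor$. □

Taking $m=n/2+O(1)$ gives $\binom{n-2}{m-1}=\Omega(2^n/\sqrt n)$. Together with Proposition 1, this proves the first row of the table.

## 5 Gadgets of Larger Arity

Subsection 5.1 introduces the parity systems on which our remaining examples are based. Subsection 5.2 uses them to show that Proposition 2 is nearly tight. Subsections 5.3 and 5.4 carry the argument over to the SSP and CPP.

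### 5.1 Parity systems

Let $H=(V,E)$ be a connected graph with $t\ge3$ nodes, and let $b\in\{0,1\}^V$ have odd sum. Give each edge its own *block* of $k\ge2$ binary variables $y_j$. The *parity* of an edge is the sum of its block modulo two. A node $v$ is *satisfied* if the parities of its edges sum to $b_v$ modulo two.

We will use the following elementary fact. In a connected subgraph, the edge parities can be chosen to satisfy all nodes except a prescribed one, whatever the parities elsewhere. (Work inwards from the leaves of a spanning tree.)

Each node also has two binary variables, $s_{v0}$ and $s_{v1}$. Let $T$ be the set of binary vectors $(y,s)$ in which $s_{v0}=s_{v1}=1$ at every unsatisfied node. Then each inequality $s_{vi}\ge0$ is an XOR gadget if $b_v=1$, and an EQ gadget otherwise, for the following properties.

- If $H$ is a cycle, use the parities of the edges. The arity is $k$.
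- Otherwise, order the nodes as $v_1,\dots,v_t$. Let the $j$th property be the total parity of the edges leaving $\{v_1,\dots,v_j\}$. The gadgets at $v_j$ relate properties $j-1$ and $j$, with indices taken modulo $t$.

Either way, $G^+$ is a cycle of length $t$ with every edge doubled. Each *selector* $a\in\{0,1\}^V$ gives the OGC inequality $\sum_v s_{v,a_v}\ge1$. We write $\sigma^a$ for the vector $s$ with $s_{v,a_v}=0$ and $s_{v,1-a_v}=1$ for all $v$.

**Definition 1** *A* state *consists of a set $U\subseteq V$ of* live *nodes, a set $O$ of* open *edges, and a vector $y$ with entries in $\{0,\frac12,1\}$, such that:*

- *$(U,O)$ is a connected subgraph of $H$;*
- *each open block has at least two fractional entries, and the other blocks have none;*
- *every node outside $U$ is satisfied.*

*The* point *of the state, for a selector $a$, is $(y,\sigma^a)$.*

In the *initial* state, $U=V$, $O=E$ and every $y_j$ equals $\frac12$. To *fill* an open block is to replace its fractional entries by uniformly random bits, subject to a specified parity. Each such bit has mean $\frac12$.

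To *close* an open edge $e$, we proceed as follows.

- If $e$ is not a bridge of $(U,O)$, we fill its block with even parity.
- If $e$ is a bridge, we take a smallest component of $(U,O\setminus\{e\})$. We choose parities for $e$ and for the edges of that component so that all its nodes are satisfied. We then fill these blocks independently and remove the component from $U$.

In both cases, the filled edges leave $O$. The outcome is a random state whose expected point is the old point. At least half of the live nodes survive.

**Lemma 3** *If selectors $a$ and $a'$ differ at two live nodes of a state, then the midpoint of $(y,\sigma^a)$ and $(y,\sigma^{a'})$ lies in $\operatorname{conv}(T)$.*

**Proof.** Call the two nodes $u$ and $v$. Fill all open blocks so that every node except $u$ is satisfied. Let $s$ equal $(1,1)$ at $u$, $(0,0)$ at $v$, and $\sigma^a$ elsewhere. This is a random point of $T$. Form a second one with $u$ and $v$ exchanged and with $a'$ in place of $a$. The average of the two expectations is the required midpoint. □

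**Lemma 4** *Let $Q$ be a relaxation of $\operatorname{conv}(T)$ of size $N$, and let $\mathcal U$ be a family of node sets with*
$$N\sum_{U\in\mathcal U}2^{1-|U|}<1.\tag{4}$$
*Then, for some selector, $Q$ contains the point of every state whose live set is in $\mathcal U$.*

**Proof.** Choose $a$ uniformly at random. Fix an inequality $\alpha^Tx\le\beta$ of $Q$ and a set $U\in\mathcal U$, and condition on the entries of $a$ outside $U$. At the point of a state with live set $U$, the value $\alpha^Tx$ is a sum of two terms. One depends only on the state, and the other only on $a|_U$.

Take a state that maximises the first term. If the inequality cuts off the point of any state with live set $U$, then it cuts off the point of this one. By Lemma 3, the vectors $a|_U$ for which that happens differ pairwise in at most one entry. So there are at most two of them, and the probability is at most $2^{1-|U|}$. A union bound completes the proof. □

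If $H$ is a cycle, it has at most $t$ connected node sets of each size. Condition (4) then holds for the family of connected sets with at least
$$\ell:=\lceil\log(Nt)\rceil+3$$
nodes.

### 5.2 Dependence on the arity

**Theorem 2** *Let $H$ be a cycle and $S=T$, with the $2t$ gadgets of arity $k$ described above.*

*(i) If $\ell\le t$, then $r(N)>(k-1)\log(t/\ell)$.*

*(ii) If $L\ge1$ is an integer and $N\ge t\,4^{k+L+1}$, then $r(N)\le k\lceil\log\lceil t/L\rceil\rceil+k+1$.*

**Proof.** The graph $G^+$ has at most $t4^j$ walks with $j$ edges, and each needs at most $4^k$ inequalities (3). So (ii) follows from Proposition 2.

For (i), we allow two kinds of *step*. The first fixes one fractional entry to $0$ or $1$, in a block that has at least three. The second closes an edge whose block has exactly two. An edge can be closed only after $k-2$ steps on its block. Thus, with $r=\lfloor(k-1)\log(t/\ell)\rfloor$, every state within $r$ steps of the initial one has at least $\ell$ live nodes. Given a relaxation $Q$ of size at most $N$, Lemma 4 provides a selector for which the points of all these states lie in $Q$.

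Let $x$ be the point of a state, and let $c$ be integral with $c^Tx\notin\mathbb Z$. In some block, the coefficients of the fractional entries have odd sum. If the block has at least three such entries, then fixing one of them increases $c^Tx$ by at least $\frac12$.

Otherwise, it has two, say $y_i$ and $y_j$, and we close its edge. The two ways of filling the block differ in value by the odd number $c_i\pm c_j$. So the value of the outcome is not constant. It is half-integral with mean $c^Tx$, and therefore some outcome has value at least $\lceil c^Tx\rceil$.

By (1) and induction on $i$, the points of the states within $r-i$ steps of the initial one lie in $Q^{(i)}$. The initial point thus lies in $Q^{(r)}$, and it violates the OGC inequality of the selector. □

For fixed $k$, large $t$ and $t^2\le N\le2^t$, this gives
$$(k-1)\log\frac t{\log N}-O(1)\ \le\ r(N)\ \le\ k\log\frac t{\log N}+O(1).$$
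In particular, arity two is already enough to make the rank unbounded.

### 5.3 A set packing version

From now on, $k=4$ and $H$ is $\Delta$-regular, with $\Delta\in\{2,3\}$. We add a variable $\bar y_j$ for the complement of each $y_j$, and call the variables $y_j$, $\bar y_j$ and $s_{vi}$ *literals*.

For each pair $(v,i)$, and each assignment to the blocks at $v$ that leaves $v$ unsatisfied, form a *clause* $C$. It consists of $s_{vi}$ and the $4\Delta$ literals that the assignment makes false. Then $(y,s)\in T$ exactly when every clause has a true literal. Equivalently, the false literals of each clause can be *placed* in distinct slots numbered $1,\dots,4\Delta$.

Let $z_{C\lambda h}$ indicate that literal $\lambda$ of $C$ occupies slot $h$. Let $\hat T$ be the set of binary solutions of
$$y_j+\bar y_j=1\quad(\text{all }j),\tag{5}$$
$$\lambda+\sum_h z_{C\lambda h}=1\quad(\text{all }C,\ \lambda\in C),\tag{6}$$
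$$\sum_{\lambda\in C}z_{C\lambda h}\le1\quad(\text{all }C,\ h).\tag{7}$$

We extend the states accordingly. For a given selector, a state now also records a placement for each clause at a node outside $U$. For clauses at live nodes, its point has
$$z_{C\lambda h}=\frac{1-\lambda}{4\Delta}.\tag{8}$$
When a node leaves $U$, its clauses receive independent, uniformly random placements. Equation (8) is affine and gives the mean of a random placement, so closing an edge still preserves the expected point. We use no steps other than closings. Every point satisfies (5) and (6), and its entries are multiples of $1/(8\Delta)$.

Lemma 3 remains true for $\hat T$, provided that $a$ and $a'$ agree outside $U$. Indeed, we can extend the random points in its proof with the recorded placements outside $U$ and random placements inside. The proof of Lemma 4 only compares selectors that agree outside $U$, so that lemma remains true as well.

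**Lemma 5** *Let $x$ be the point of a state that keeps at least two live nodes under any $\Delta$ or fewer closings. If $c$ is integral and $c^Tx\notin\mathbb Z$, then at most $\Delta$ closings can lead to a point of strictly larger value.*

**Proof.** Since closings preserve the mean, it is enough to find a sequence of them whose outcome has non-constant value. There are two cases.

*Case 1:* some clause $C$ at a live node $v$ has a literal $\lambda$ of value less than one, with $c_{C\lambda h}\ne c_{C\lambda h'}$ for two slots $h$ and $h'$. Close open edges at $v$ until $v$ leaves $U$. This takes at most $\Delta$ closings, whose edges and parities can be chosen in advance.

At least one block at $v$ is filled in the process. It contains three literals of $C$ other than $\lambda$, and either parity can be met by making two or three of them true. So, with positive probability, $\lambda$ ends up false and $C$ has at least two true literals. Some placement then puts $\lambda$ in slot $h$ and leaves slot $h'$ empty. Moving $\lambda$ to slot $h'$ gives another possible outcome with a different value.

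*Case 2:* there is no such literal. Then (5) and (6) eliminate the $\bar y$ variables and the unfixed $z$ variables. At this state and all later ones, the value is an integer constant plus $\sum_j\pi_jy_j$, where the sum is over the currently open blocks. Since $c^Tx\notin\mathbb Z$, some $\pi_j$ is non-zero. Close its edge. The binary vectors of length four with a given parity affinely span $\mathbb R^4$, so the value of the outcome is not constant. □

**Proposition 3** *Let $Q$ be a relaxation of $\operatorname{conv}(\hat T)$ of size $N$, and let $\mathcal U$ satisfy (4). Suppose that every sequence of at most $8\Delta^2r$ closings from the initial state leaves a live set in $\mathcal U$. Then $Q^{(r)}$ contains the initial point for some selector.*

**Proof.** Take the selector from Lemma 4, and note that (4) forces every set in $\mathcal U$ to have at least two nodes. Let $x$ be the point of a state and let $c$ be integral. Apply Lemma 5 repeatedly, for as long as the value is below $\lceil c^Tx\rceil$. Each application gains at least $1/(8\Delta)$, so at most $8\Delta^2$ closings are used. By (1) and induction on $i$, the points of the states within $8\Delta^2(r-i)$ closings of the initial one lie in $Q^{(i)}$. □

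### 5.4 Application to the SSP and CPP

**Lemma 6** *For the SSP on a bounded-degree graph with $O(t)$ nodes, and also for the CPP on $O(t)$ nodes, there are a linear map $\varphi$ and valid integral inequalities $g_{vi}\ge0$, each involving $O(1)$ variables, such that:*

*(a) each coordinate of $\varphi(x)$ is zero or a coordinate of $x$, and $\varphi(\hat T)\subseteq S$;*

*(b) $g_{vi}(\varphi(x))=s_{vi}$ whenever $x$ satisfies (5) and (6);*

*(c) each $y_j$ is represented by one variable of the problem, in such a way that $v$ is satisfied at every root of $g_{vi}\ge0$.*

**Proof.** Call an equation *local* to $(v,i)$ if it is (5) for a variable in a block at $v$, or (6) for a clause of $(v,i)$.

*The SSP.* Take a node for each variable in (5)–(7), and join two nodes if they share a constraint. Let $\varphi$ be the identity. Each left-hand side is a sum over a clique, so it is at most one on $S$. Let $g_{vi}$ be $s_{vi}$ plus the slacks of the clique inequalities that correspond to the local equations. At a root, $s_{vi}=0$, and both (7) and the local equations hold. Hence $v$ is satisfied.

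*The CPP.* Take a node for each constraint in (5)–(7). The *column* of a variable is the set of constraints in which it appears. By inspection:

- each column has at least two nodes, and two columns share at most one;
- if two columns share an equation $q$, then no column contains a node other than $q$ from each;
- no column contains two equations (6) of the same clause.

Let $\varphi$ give each pair inside a column the value of that column's variable, and give all other pairs the value zero. The columns selected by a point of $\hat T$ are disjoint, so (a) holds.

For an equation $q$, define
$$f_q=\sum_J\Bigl(1-\sum_{j\in J}x_{qj}+2\sum_{\{j,j'\}\subseteq J}x_{jj'}\Bigr),$$
where $J$ ranges over all ways of picking one node other than $q$ from each column through $q$. If the cluster of $q$ contains $m$ nodes of $J$, then the term for $J$ is at least $(m-1)^2$. So $f_q\ge0$ is valid. At a root, $m=1$ for every $J$. Hence one column through $q$ lies inside the cluster of $q$, and the others meet that cluster only in $q$.

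Let $g_{vi}$ be the sum of:

- $f_q$, over the local equations $q$;
- $x_{qq'}$, over the pairs of equations (6) that belong to a common clause of $(v,i)$;
- the variable of one pair inside the column of $s_{vi}$.

Property (b) follows from the three observations above.

Consider a root, and set a variable of (5)–(7) to one exactly when its column lies inside a cluster. The three parts of $g_{vi}$ ensure, in turn, that the local equations hold, that (7) holds for the clauses of $(v,i)$, and that $s_{vi}=0$. So $v$ is satisfied. Finally, represent $y_j$ by a fixed pair in its column that contains its equation (5). For the blocks at $v$, this pair has the value just assigned to $y_j$, which gives (c). □

Some point of $\hat T$ has $s_{vi}=0$, so each $g_{vi}\ge0$ has a root. These inequalities are therefore gadgets for the properties in Subsection 5.1, with the same graph $G^+$.

**Theorem 3** *There is an $\varepsilon>0$ such that, for all large $n$, each of the following holds for the CPP on $n$ nodes, and for the SSP on some $n$-node graph of bounded degree.*

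*(i) There are $O(n)$ gadgets of arity four, each involving $O(1)$ variables, with $r(N)=\Theta(\log(n/\log N))$ for $n^2\le N\le2^{\varepsilon n}$.*

*(ii) There are $O(n)$ gadgets of unrestricted arity, each involving $O(1)$ variables, with $r(N)\ge\varepsilon n$ for $N\le2^{\varepsilon n}$.*

**Proof.** Choose an even $t=\Theta(n)$ so that the instance in Lemma 6 has at most $n$ nodes, and pad it with unused nodes.

Let $Q$ be a relaxation of size at most $N$. Its preimage $\hat Q$ under $\varphi$, taken inside the unit cube, is a relaxation of $\operatorname{conv}(\hat T)$ of size at most $N$. Since $\varphi$ is integral, (1) and induction give $\varphi(\hat Q^{(r)})\subseteq Q^{(r)}$. Whenever Proposition 3 applies to $\hat Q$, property (b) shows that $Q^{(r)}$ contains a point with $\sum_vg_{v,a_v}=0$ for some selector $a$. Some OGC inequality then has rank greater than $r$.

For (i), let $H$ be a cycle. Each closing at most halves the live set, so Proposition 3 applies with $r=\lfloor\frac1{32}\log(t/\ell)\rfloor$. Here $\ell=O(\log N)$, which gives the lower bound when $\varepsilon$ is small enough. For the upper bound, apply Proposition 2 as in Theorem 2(ii), with $L=\lfloor\frac12\log(N/t)\rfloor-5=\Omega(\log N)$.

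For (ii), let $H$ be a cubic graph as in Subsection 2.3. The only edges that can leave the live set $U$ are those chosen for closing, since any other filled edge has both ends outside $U$. After at most $\eta t/10$ closings, we therefore have $\min\{|U|,t-|U|\}\le t/10$. A closing at most halves $U$, so $|U|\ge0.9t$ by induction.

There are at most $2^{0.47t}$ sets this large. Hence (4) holds for $N\le2^{0.4t}$ and large $t$, and Proposition 3 applies with $r=\lfloor\eta t/720\rfloor$. □

### 5.5 Additional remarks

1. For the SSP, the order of the bound in Theorem 3(ii) is best possible. If $Q$ is defined by the gadgets and the edge inequalities, then its face $\Gamma=0$ has no integer point. Branching on all variables, as in Proposition 2, gives rank at most $n+1$.

2. The restriction to the original variables is necessary. With extra continuous variables $w_v$, the $2t+1$ constraints $w_v\le g_{v0}$, $w_v\le g_{v1}$ and $\sum_vw_v\ge1$ imply all the OGC inequalities in Theorem 3.

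3. Our lower bounds concern OGC inequalities as valid inequalities. We do not claim that the ones used here define facets.

## 6 Conclusions

The CPP gadgets of Letchford and Vu never produce cuts of rank above two in the standard formulation. Nevertheless, one round of Chvátal–Gomory cuts needs $\Omega(2^n/\sqrt n)$ starting inequalities to imply what these $O(n^3)$ gadgets produce. Properties of several variables yield polynomially separable cuts whose rank is logarithmic, or even linear, in every formulation of polynomial size.

Three questions remain. One is whether $2^{O(n)}$ inequalities suffice to bring all OGC inequalities derived from (2) down to rank one. Another is whether our lower bounds hold for facet-defining OGC inequalities alone. The last is whether Theorem 1 has an analogue for the asymmetric traveling salesman gadgets in [16].
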